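# LIMITS OF STOCHASTIC APPROXIMATION UNDER UNCORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

A smooth strongly convex function is minimized from $k$ measurements of its gradient. The additive noises have a known positive continuous density with a finite fourth moment, but are only uncorrelated. For each function we find the least constant in the $1/k$ rate that a consistent method can guarantee for the mean square error, and a randomized method that attains it. On suitable examples with condition number $\kappa$, every deterministic method loses a factor of order $\ln\kappa$. For the squared gradient in dimension one this order is exact.

## 1. INTRODUCTION

Averaging the iterates of a slow stochastic approximation process was shown to be optimal by Polyak [1] and Ruppert [2]. Theorem 2 of [1] gives the error covariance $k^{-1}BSB+o(k^{-1})$, where $B=\nabla^2f(x^*)^{-1}$ and $S$ is the noise covariance. A transformation of the measurements replaces $S$ by $J(p)^{-1}$, the inverse Fisher information of the noise density $p$.

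In [1] the noises are assumed only to be *uncorrelated*, with common density $p$. This suffices for linear problems, but the nonlinear proof takes conditional expectations as if the noises were independent. Later treatments assume martingale differences [3] or restrict conditional means in other ways [4]. The known lower bounds [5, 6] concern independent measurements.

Here we ask what any method can achieve under the original hypothesis. The Fisher information turns out to be of no use, and the Hessian is replaced by a global characteristic of the function. In particular, Theorem 2 of [1] does not hold without a stronger assumption. The least expected conclusion is that optimal methods must be randomized. Against a deterministic method, uncorrelated noise with a fixed density can imitate Gaussian noise whose variance grows like $k$. Obstacles that normally disappear after an initial period then remain in the leading term of the error.

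Several tools are borrowed. Theorem 2 below adapts the classical least favorable family for independent errors of unknown distribution [7], which is applied to root finding in [8]. Lemma 1 uses conditionally linear means as in [9], and Lemma 2 is the duality behind generalized Chebyshev inequalities [10]. Random test perturbations as a protection against arbitrary noise are developed in [11], and gradient differences taken from an anchor point are used in [12]. The connection between small gradients and noisy binary search comes from [13], where it gives a logarithmic factor in a nonasymptotic bound for independent noise. The search in Theorem 6 follows [14, 15].

## 2. STATEMENT OF THE PROBLEM

A method chooses points $x_1,\dots,x_k\in R^N$ successively, measures
$$y_j=\nabla f(x_j)+\xi_j,$$
and returns an estimate $\hat x_k$ of the minimum point $x^*$. Its rules are arbitrary measurable functions of the past and may depend on $k$. A *randomized* method also uses random variables independent of the noise; a *deterministic* method does not. We make the following assumptions.

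1. The function $f$ belongs to the class $\mathcal F(\ell,L)$: its Hessian is Lipschitz and $\ell I\le\nabla^2f\le LI$, where $0<\ell<L$. We put $\kappa=L/\ell$.
2. The density $p$ is continuous and positive on $R^N$, with mean zero, covariance $S$, and finite fourth moment.
3. The noise belongs to the class $\mathcal U(p)$: each $\xi_j$ has density $p$, and $E\xi_i\xi_j^T=0$ for $i\ne j$.

For a loss $W\ge0$, the normalized guaranteed error of a method is
$$R_k(f,W)=k\sup_{\xi\in\mathcal U(p)}EW(\hat x_k).$$
We call $W$ *admissible* if it is continuous and $W(x)\le c|x-x^*|^2$. Examples are $|x-x^*|^2$, the squared error of one coordinate, $f(x)-f(x^*)$, and $|\nabla f(x)|^2$.

Below, $|z|_Q^2=z^TQz$, and $c$ denotes positive constants that may vary from place to place. Proofs are collected in the Appendix.

## 3. LOWER BOUNDS FOR ARBITRARY METHODS

For an admissible loss define
$$\Gamma(f,W)=\min\{\operatorname{tr}QS:\ Q\ge0,\ \ W(x)\le|\nabla f(x)|_Q^2\ \text{ for all }x\}. \tag{1}$$
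Let $f_v(x)=f(x)+v^Tx$. A method is *consistent at $f$* if its estimate converges in probability to the minimum point for every $f_v$, $v\in R^N$, and every noise in $\mathcal U(p)$.

**THEOREM 1.** Under assumptions 1–3, every method consistent at $f$ satisfies, for every admissible $W$,
$$\liminf_{k\to\infty}R_k(f,W)\ge\Gamma(f,W).$$
Moreover, $\limsup kEW(\hat x_k)\ge\Gamma(f,W)$ for a single noise sequence in $\mathcal U(p)$.

The bound holds at each individual function. For $W=|\nabla f|^2$ it equals $\operatorname{tr}S$.

For $W=|x-x^*|^2$, letting $x\to x^*$ in (1) gives $Q\ge B^2$. Hence $\Gamma\ge\operatorname{tr}BSB$, with equality exactly when $|x-x^*|\le|B\nabla f(x)|$ for all $x$. This includes quadratic functions. For them, the rate in Theorem 1 of [1] cannot be improved by any consistent method, linear or not, whatever the density $p$.

If $N=1$ and $S=\sigma^2$, then
$$\Gamma=\sigma^2\sup_{x\ne x^*}\left(\frac{x-x^*}{f'(x)}\right)^2 .$$
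For $f'(x)=\ell x+(L-\ell)\arctan x$ this is $\kappa^2$ times the classical value $\sigma^2/f''(x^*)^2$. Since formula (8) of [1] would imply consistency, it cannot hold for all functions and noises satisfying assumptions 1–3.

The proof of Theorem 1 uses events of probability $O(1/k)$. The Fisher information, however, is lost even in distribution.

**THEOREM 2.** Under assumptions 1 and 2, for every $\delta>0$ there is a stationary noise in $\mathcal U(p)$ with the following property. Let $v$ be independent of the noise and uniform on a ball, and let any method be applied to $f_v$. Then, for all $r>0$,
$$\limsup_{k\to\infty}P\{\sqrt k\,|\nabla f_v(\hat x_k)|\le r\}\le P\{|Z|\le r\}+\delta,\qquad Z\sim\mathcal N(0,S).$$

## 4. RANDOMIZED METHOD

The following method uses $k,\ell,L$, but not $p$. For large $k$ put
$$n=\lceil k/\ln k\rceil,\quad T=\lceil\kappa\ln k\rceil,\quad b=\lceil n/T\rceil,\quad h=k^{-1/4},\quad q=1-1/\kappa.$$

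*Stage 1.* Starting at zero, make $T$ gradient steps with step size $1/L$. At step $t=1,\dots,T$ use the mean of $\lceil n\kappa^{-1}q^{T-t}\rceil$ measurements. Call the resulting point $a$.

*Stage 2.* Make all but $Tb$ of the remaining measurements at $a$. Let $\bar y$ be their mean.

*Stage 3.* Set $z_0=a$. For $t=0,\dots,T-1$, put $d=z_t-a$ and $\lambda=\max(1,h/|d|)$. Draw $b$ independent fair signs $s_j$. Measure at $a+\lambda d$ if $s_j=1$, and at $a$ otherwise. Compute
$$\Delta_t=\frac2{\lambda b}\sum_js_jy_j,\qquad z_{t+1}=\Pi\bigl(z_t-(\bar y+\Delta_t)/L\bigr),\tag{2}$$
where $\Pi$ is the projection on the ball $|z-a|\le|\bar y|/\ell$. If $d=0$, measure at $a$ and set $\Delta_t=0$. Return $\hat x_k=z_T$.

**THEOREM 3.** Under assumptions 1–3, this method satisfies, for each $f$,
$$\sup_{\xi\in\mathcal U(p)}E\Bigl|\nabla f(\hat x_k)+\frac1k\sum_{j=1}^k\xi_j\Bigr|^2=o(k^{-1}).\tag{3}$$
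Consequently $R_k(f,W)\to\Gamma(f,W)$ for every admissible $W$.

Thus (1) is the exact limit, and one method reaches it for all functions and losses.

## 5. DETERMINISTIC METHODS

By the *Gaussian problem* we mean the problem with $k$ measurements and independent $\mathcal N(0,kS)$ noises. The information available in it does not grow with $k$.

**THEOREM 4.** Let assumption 2 hold. Let $f_1,\dots,f_M\in\mathcal F(\ell,L)$ have bounded differences $\nabla f_i-\nabla f_1$, and let $W_1,\dots,W_M$ be bounded measurable losses. Denote by $r_k$ the infimum of $M^{-1}\sum_iE_{f_i}W_i(\hat x_k)$ over all randomized methods in the Gaussian problem. Then every deterministic method satisfies
$$\max_iR_k(f_i,W_i)\ge r_k-o(1).$$

Consistency is not required here, and the method may know the list of functions. We give two applications.

**THEOREM 5.** Let assumption 2 hold, fix $\varepsilon>0$, and let $\kappa$ be sufficiently large.

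a) There is a finite family in $\mathcal F(\ell,L)$ on which every deterministic method has
$$\liminf_{k\to\infty}\max_fR_k(f,|\nabla f|^2)\ge(2-\varepsilon)\operatorname{tr}S\,\ln\kappa .$$

b) Let $N=2$, and let $W$ be the squared error of the first coordinate. There is a finite family in $\mathcal F(4/\kappa,4)$ on which $(BSB)_{11}=S_{11}$ and $\Gamma(f,W)\le(1+\varepsilon)S_{11}$, but every deterministic method has
$$\liminf_{k\to\infty}\max_fR_k(f,W)\ge c\ln\kappa,\qquad c=c(\varepsilon,S)>0.$$

In a), the randomized method has the constant $\operatorname{tr}S$. In b), it comes within a factor $1+\varepsilon$ of the classical variance. Hence no deterministic change of the steps, weights, or transformation in [1] comes within a factor independent of $\kappa$ of the optimum. This is so even when $p$ is Gaussian.

**THEOREM 6.** Let assumptions 1–3 hold with $N=1$, $S=\sigma^2$, and $\kappa\ge2$. There is a deterministic method, using $k,\ell,L$, such that for every $f\in\mathcal F(\ell,L)$
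$$\limsup_{k\to\infty}R_k(f,|f'|^2)\le c\sigma^2\ln\kappa,$$
where $c$ is an absolute constant.

The unfavorable noise in Theorems 4 and 5 depends on $k$, the function, and the method. These theorems concern expected losses and say nothing about limit distributions. We do not determine the exact order for deterministic methods when $N>1$.

## APPENDIX

### 1. Auxiliary results

Sequences $\eta=(\eta_1,\dots,\eta_k)$ are regarded as vectors in $R^{Nk}$, and $S_k=I_k\otimes S$. We call $\eta$ *$K$-regular* if each $\eta_j$ satisfies $|\eta_j|\le K$ and has a density bounded by $K$. Throughout, $u_j$ are independent and uniform on $[-1/2,1/2]^N$.

For every $\delta>0$ there is a compactly supported density $p_0$, with mean zero and covariance $S_0$, such that
$$(1-\delta)p_0\le p,\qquad\|S_0-S\|\le\delta.\tag{A.1}$$
To obtain it, restrict $p$ to a large ball, and restore the mass and the mean by adding a small affine function on the unit ball.

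The first lemma inserts a prescribed rare event into a noise of class $\mathcal U(p)$.

**LEMMA 1.** Let $0<\varepsilon<1$ and $k\ge k_0(p,\varepsilon,K)$. Suppose that $\eta$ is $K$-regular, $0\le\rho\le K/k$, and $\rho E\eta\eta^T\le(1-\varepsilon)S_k$. Then there are uncorrelated $\xi_1,\dots,\xi_k$ with density $p$ whose joint law is $\rho\,\mathrm{Law}(\eta)$ plus a nonnegative absolutely continuous measure.

*Proof.* Take $p_0$ from (A.1), with $\delta$ so small that $\alpha=1-3\delta$ satisfies $\alpha S_0\ge(1-\varepsilon/2)S$. We mix four laws with weights $\rho$, $\beta=2\delta-\rho$, $\alpha$, and $\delta$.

The first is the law of $\eta$. Let $p_j$ be its marginal densities and $\mu=E\eta$. The second is the product of the densities
$$\bigl(p-(\alpha+\delta)p_0-\rho p_j\bigr)/\beta .$$
These are nonnegative for large $k$, because $p-(\alpha+\delta)p_0\ge\delta p$. Their means are $-\rho\mu_j/\beta$. For $i\ne j$, the first two components together contribute to $E\xi_i\xi_j^T$ the block $C_{ij}$ of
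$$C=\rho E\eta\eta^T+\rho^2\mu\mu^T/\beta .$$
All blocks of $C$ are $O(1/k)$, and $0\le C\le(1-3\varepsilon/4)S_k$ for large $k$.

The third law will nearly cancel these moments. Let $\Sigma$ have diagonal blocks $S_0$ and off-diagonal blocks $-C_{ij}/\alpha$. Its eigenvalues lie between two positive constants independent of $k$. Write the block Cholesky factorization
$$\Sigma=(I+U)\Lambda(I+U)^T,$$
with $U$ strictly lower triangular and $\Lambda=\operatorname{diag}(\Lambda_j)$, $\Lambda_j\ge cI$. The Schur complement formula gives
$$\sum_{i<j}U_{ji}\Lambda_iU_{ji}^T=S_0-\Lambda_j=\Sigma_{j,<j}\Sigma_{<j,<j}^{-1}\Sigma_{<j,j}=O(1/k).$$
Therefore $\sum_i\|U_{ji}\|^2=O(1/k)$.

Fix a small $m_*>0$ and define successively
$$m_j=\sum_{i<j}U_{ji}e_i,\qquad\tilde m_j=m_j1\{|m_j|\le m_*\},\qquad e_j=\zeta_j-\tilde m_j .$$
Here $\zeta_j$ has conditional density $p_0(1+P_j)$, where $P_j$ is the polynomial of degree at most two that gives mass one, mean $\tilde m_j$, and covariance $\Lambda_j$. The Gram matrix of the monomials under $p_0$ is invertible. Thus $P_j$ exists and is a fixed linear function of
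$$\tilde m_j,\qquad\tilde m_j\tilde m_j^T+\Lambda_j-S_0.\tag{A.2}$$
For small $m_*$ and large $k$ we have $|P_j|\le1$ on the support of $p_0$, so the construction is legitimate.

The $e_j$ are bounded martingale differences with covariances $\Lambda_j$. Hence the sequence $m_j+e_j$ has covariance exactly $\Sigma$. The $m_j$ are uniformly bounded, and Azuma's inequality gives $P\{|m_j|>m_*\}=O(e^{-ck})$. It follows that the expectations of (A.2), the coefficients of $\bar P_j=EP_j$, and the matrices $H_{ij}=E\zeta_i\zeta_j^T-\Sigma_{ij}$ are all $O(e^{-ck})$. The third law is that of $\zeta$; its marginals are $p_0(1+\bar P_j)$.

The fourth law has density
$$\prod_jp_0(z_j)\Bigl[1-\frac\alpha\delta\Bigl(\sum_j\bar P_j(z_j)+\sum_{i<j}z_i^TS_0^{-1}H_{ij}S_0^{-1}z_j\Bigr)\Bigr].$$
This is nonnegative for large $k$. Its marginals are $p_0(1-\alpha\bar P_j/\delta)$, and its cross moments are $-\alpha H_{ij}/\delta$. The mixture therefore has marginals $p$ and cross moments
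$$C_{ij}+\alpha(-C_{ij}/\alpha+H_{ij})-\alpha H_{ij}=0.\qquad∎$$

Such a finite sequence extends to a member of $\mathcal U(p)$ by adding independent terms.

**LEMMA 2.** Consider a set of pairs $(w,X)$, where $w\ge0$ is a number and $X\ge0$ is a matrix of fixed size. For $Z\ge0$ put
$$\Phi(Z)=\sup\Bigl\{\sum_lc_lw_l:\ c_l\ge0,\ \sum_lc_lX_l\le Z\Bigr\},$$
the sums being finite. If $Z>0$ and $\Phi(Z)<\infty$, there is $Q\ge0$ such that $\operatorname{tr}QZ=\Phi(Z)$ and $w\le\operatorname{tr}QX$ for all the pairs.

*Proof.* The function $\Phi$ is finite, nonnegative, concave, and positively homogeneous on the positive semidefinite cone. Take a supergradient $Q$ at the interior point $Z$. Homogeneity gives $\Phi(Z)=\operatorname{tr}QZ$ and $\Phi(X)\le\operatorname{tr}QX$ for all $X\ge0$. Hence $Q\ge0$, and $w\le\Phi(X)\le\operatorname{tr}QX$. ∎

The next lemma says that a quadratic form of bounded trace hardly notices a suitable delay and averaging of a bounded signal.

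**LEMMA 3.** Given $\delta,G,\tau>0$, there is $\beta>0$ such that the following holds for all large $k$. For every $Q\ge0$ on $R^{Nk}$ with $\operatorname{tr}Q\le\tau$, there is an operator $D=D_0\otimes I_N$ with $\|D_0\|\le1$ such that:

(i) each $(Dz)_j$ is zero or the mean of $b=\lceil\beta k\rceil$ terms $z_i$ with $i<j$;

(ii) $|Dz-z|_Q\le\delta\sqrt k$ whenever $|z_j|\le G$ for all $j$.

*Proof.* Fix $\delta_1>0$. Let the rows of $V$ be the $d\le\tau/\delta_1$ orthonormal eigenvectors of $Q$ with eigenvalues above $\delta_1$. Write $Vv=k^{-1/2}\sum_jw_jv_j$. In the Frobenius norm, $\sum_j\|w_j\|^2=kd$. If all $|v_j|\le2G$, then
$$|v|_Q^2/k\le4G^2\delta_1+\tau\Bigl|k^{-1}\sum_jw_jv_j\Bigr|^2.\tag{A.3}$$

Divide the indices with $\|w_j\|\le R$ into at most $n=n(d,N,R)$ classes, within each of which the $w_j$ differ by at most $1/R$. Cut each class, in increasing order, into groups of $b$ indices and a remainder of fewer than $b$. On each group except the first in its class, let $Dz$ equal the mean of $z$ over the preceding group. Elsewhere let $Dz=0$. This gives (i), and $\|D_0\|\le1$ because the groups have equal sizes and each is used at most once.

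For $v=Dz-z$, the sum over a class telescopes. Only the last group and the remainder survive, so its norm is at most $2bG$. Treating separately the indices with $\|w_j\|>R$, we obtain
$$\Bigl|k^{-1}\sum_jw_jv_j\Bigr|\le\frac{2Gd}R+\frac{2G}R+\frac{2nRGb}k .$$
To get (ii) from (A.3), choose $\delta_1$ small, then $R$ large, then $\beta$ small. ∎

**LEMMA 4.** In the Gaussian problem, suppose that $|\nabla f_i-\nabla f_0|_{S^{-1}}\le a$ everywhere for $i=1,\dots,m$. Let $\tau_i\ge0$ be statistics with $\sum_i\tau_i\le1$. Then, for $t>0$,
$$m^{-1}\sum_iE_{f_i}\tau_i\le e^{ta^2/2}m^{-t/(1+t)} .$$

*Proof.* Let $\mathcal L_i$ be the likelihood ratio of $f_i$ to $f_0$. Conditioning on one measurement at a time gives $E_{f_0}\mathcal L_i^{1+t}\le e^{t(1+t)a^2/2}$. By Hölder's inequality, $E_{f_i}\tau_i\le e^{ta^2/2}(E_{f_0}\tau_i)^{t/(1+t)}$. Average over $i$ and use concavity. ∎

### 2. Proof of Theorem 1

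Apply Lemma 2 to the pairs $(W(x),\nabla f(x)\nabla f(x)^T)$. Every feasible $Q$ in (1) satisfies $\Phi(S)\le\operatorname{tr}QS$. Hence the minimum in (1) is attained and equals $\Phi(S)$. Given a small $\varepsilon>0$, choose finitely many points $z_l$ and numbers $c_l\ge0$ such that, with $v_l=\nabla f(z_l)$,
$$\sum_lc_lv_lv_l^T\le S,\qquad\sum_lc_lW(z_l)\ge\Gamma-\varepsilon .$$

Suppose that uncorrelated $\xi_1,\dots,\xi_n$, with marginals $p$ and a joint density, have already been chosen ($n=0$ is allowed). Independently of them, construct the block $n<j\le k$ by Lemma 1. For each $l$ insert an event of probability $(1-2\varepsilon)c_l/k$ on which $\xi_j=-v_l+u_j$ throughout the block. The lemma applies for large $k$, since
$$\rho E\eta\eta^T=\frac{1-2\varepsilon}k\,\mathbf 1\mathbf 1^T\otimes\sum_lc_lv_lv_l^T+O(k^{-1})I\le(1-\varepsilon)S_{k-n}.$$

On the $l$th event the measurements are those of $f_{-v_l}$, whose minimum point is $z_l$, with the noise
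$$\xi_1+v_l,\ \dots,\ \xi_n+v_l,\ u_{n+1},\ u_{n+2},\ \dots\tag{A.4}$$
The law of (A.4) is absolutely continuous with respect to that of a member of $\mathcal U(p)$. Indeed, $p$ is a mixture of the density of $u_j$ and another density of mean zero. Take $n$ independent terms with density $p$, select one of the two components once, and draw all subsequent terms independently from it.

By consistency, $\hat x_k\to z_l$ in probability under (A.4). Since $W$ is continuous and nonnegative,
$$kEW(\hat x_k)\ge(1-2\varepsilon)(\Gamma-\varepsilon)-o(1).$$
Taking $n=0$ proves the first assertion. For the second, append blocks successively with $\varepsilon\to0$, each so long that the $o(1)$ term is below $\varepsilon$. Lemma 1 preserves the existence of a joint density. ∎

### 3. Proof of Theorem 2

Take $p_0$ from (A.1) with a small parameter $\delta_1$. For small $|t|$, the function $p_t(z)=p_0(z)(1+t^TS_0^{-1}z)$ is a density with mean $t$. Its Fisher information $J_t$ tends to $S_0^{-1}$ as $t\to0$. Since $p$ is continuous and positive, there is $t_0>0$ such that
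$$(1-3\delta_1)p_t(z+t)\le p(z)\qquad\text{for }|t|\le t_0 .$$

With probability $1-3\delta_1$, draw $t$ uniformly from this ball and set $\xi_j=X_j-t$, where the $X_j$ are independent with density $p_t$. Otherwise draw the $\xi_j$ independently from the density that restores the marginal $p$; its mean is zero. The resulting noise is stationary and belongs to $\mathcal U(p)$.

In the first case $y_j-\nabla f(x_j)=X_j+(v-t)$. Condition on $v-t$ and on the method's randomization. Then $\nabla f_v(\hat x_k)=t-\hat t$, where $\hat t=-\nabla f(\hat x_k)-(v-t)$ is a function of $X_1,\dots,X_k$. The prior of $t$ is uniform on the intersection of two balls.

The family $p_t$ is differentiable in quadratic mean with nonsingular information, and the sample mean is uniformly consistent. The prior density is positive and constant near almost every $t$. By the Bernstein–von Mises theorem [16, Theorem 10.1], the posterior approaches in total variation a normal law with covariance $J_t^{-1}/k$. By Anderson's lemma [16, Lemma 8.5], a ball of given radius has the greatest normal probability when centered at the mean.

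The required upper limit is therefore at most
$$3\delta_1+\sup_{|t|\le t_0}P\{|\mathcal N(0,J_t^{-1})|\le r\}.$$
It remains to take $\delta_1\le\delta/6$ and $t_0$ so small that these normal laws are within $\delta/2$ of $\mathcal N(0,S)$ in total variation. ∎

### 4. Proof of Theorem 3

Write $g=\nabla f$ and $\|Y\|_2=(E|Y|^2)^{1/2}$. The mean of the noises over a fixed set of $i$ indices has norm $(\operatorname{tr}S/i)^{1/2}$.

a) Stage 1 uses at most $n+T$ measurements. The map $x\mapsto x-g(x)/L$ contracts distances by the factor $q$, and $q^T\le1/k$. Thus
$$\|g(a)\|_2\le\frac{L|x^*|}k+\Bigl(\frac{\kappa\operatorname{tr}S}n\Bigr)^{1/2}\sum_{i\ge0}q^{i/2}\le\frac{L|x^*|}k+2\kappa^{3/2}\Bigl(\frac{\operatorname{tr}S}n\Bigr)^{1/2}.\tag{A.5}$$

b) Stage 2 uses $k'=k-O(n)$ measurements. Let $\bar\xi$ be their mean noise, so that $\bar y=g(a)+\bar\xi$ and $\|\bar y\|_2=O(n^{-1/2})$. Define $z$ by $g(z)=-\bar\xi$. Then $|z-a|\le|\bar y|/\ell$, so $\Pi z=z$. Put $e_t=\Delta_t-g(z_t)+g(a)$. Since $\bar y+\Delta_t=g(z_t)-g(z)+e_t$, (2) yields
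$$|z_{t+1}-z|\le q|z_t-z|+|e_t|/L.\tag{A.6}$$

c) With $H=g(a+\lambda d)-g(a)$ we have
$$2s_jy_j=H+s_j(2g(a)+H+2\xi_j).$$
The difference $H/\lambda-g(z_t)+g(a)$ vanishes if $\lambda=1$. Otherwise its norm is at most $ch|d|$, because the Hessian is Lipschitz. Condition on the whole noise sequence and on the earlier signs. The conditional mean of $|e_t|^2$ is then at most
$$ch^2|d|^2+\frac cb\Bigl(|g(a)|^2+|d|^2+\frac1{\lambda^2b}\sum_j|\xi_j|^2\Bigr).$$
Here $|d|\le|\bar y|/\ell$ and $\lambda^{-2}\le\lambda^{-1}\le|d|/h$. The Cauchy–Schwarz inequality and the fourth moment of $p$ give
$$E|e_t|^2\le c\Bigl(\frac{h^2}n+\frac1{bn}+\frac1{bh\sqrt n}\Bigr)=O(k^{-5/4}\ln^3k).$$

By (A.6), $\|g(z_T)+\bar\xi\|_2=o(k^{-1/2})$. The mean square difference between $\bar\xi$ and the mean of all $k$ noises is $(1/k'-1/k)\operatorname{tr}S=o(1/k)$. This proves (3).

For the minimizing $Q$ in (1) we now have $kEW(\hat x_k)\le\operatorname{tr}QS+o(1)$, uniformly in the noise. The method is consistent, so Theorem 1 gives the reverse inequality. ∎

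### 5. Proof of Theorem 4

a) *Constants.* Let $W_i\le\bar W$ and $|\nabla f_i-\nabla f_1|\le G$. Put $\tau=M\bar W\|S^{-1}\|$. Fix $\delta\in(0,1)$ and take $\beta$ from Lemma 3. For $Z\sim\mathcal N(0,S/\beta)$, choose $K_1$ such that
$$\tau E\bigl[(G+|Z|)^2\,1\{G+|Z|>K_1\}\bigr]\le\delta^2.\tag{A.7}$$
Set $K=K_1+G+\sqrt N$. None of these constants depends on $k$.

b) *Duality.* For a $K$-regular $\eta$, let $w_i(\eta)$ be the expected loss $W_i$ when the method is applied to $f_i$ with noise $\eta$. Apply Lemma 2 to the pairs
$$\bigl(w_i(\eta),\ \operatorname{diag}(1,E\eta\eta^T/k)\bigr)$$
at the matrix $\operatorname{diag}(1,S_k)$, and call the value $\Phi_i$. We obtain $\mu_i\ge0$ and $Q_i\ge0$ such that, for all $K$-regular $\eta$,
$$w_i(\eta)\le\mu_i+E|\eta|_{Q_i}^2/k,\qquad\mu_i+\operatorname{tr}Q_iS_k=\Phi_i\le\bar W.\tag{A.8}$$
A mixture of $K$-regular laws is $K$-regular. Applying Lemma 1 to the mixtures that define $\Phi_i$, with $\rho=(1-\delta)\sum_lc_l/k$, gives for large $k$
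$$R_k(f_i,W_i)\ge(1-\delta)\Phi_i.\tag{A.9}$$

c) *Simulation.* Take $D$ from Lemma 3 for $Q=\sum_iQ_i$, whose trace is at most $\tau$. We build a method for the Gaussian problem by running the given method on modified answers. When it requests $x_j$, we measure there and subtract $\nabla f_1(x_j)$. If the true function is $f_i$, the result is
$$o_j=z_j+\sqrt k\,\zeta_j,\qquad z_j=\nabla f_i(x_j)-\nabla f_1(x_j),$$
with independent $\zeta_j\sim\mathcal N(0,S)$. We give the method the answer
$$y_j=\nabla f_1(x_j)+t_j1\{|t_j|\le K_1\}+u_j,\qquad t=Do,$$
and finally return its estimate. These rules use only past measurements and do not involve $i$.

Put $\eta_j=y_j-\nabla f_i(x_j)$. This sequence is $K$-regular, since $u_j$ is independent of the other terms in $\eta_j$. The given method is deterministic, so its run on $f_i$ is a function of $\eta$ alone. The expected loss of the simulation is therefore exactly $w_i(\eta)$. This is the only use of determinism.

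d) *Estimate.* With $t'_j=t_j1\{|t_j|>K_1\}$, we have
$$\eta=\sqrt k\,D\zeta+(Dz-z)-t'+u .$$
Consider these terms in the seminorm $(E|\cdot|_{Q_i}^2/k)^{1/2}$. The first is at most $(\operatorname{tr}Q_iS_k)^{1/2}$, because $D\zeta$ has covariance $D_0D_0^T\otimes S\le S_k$. The second is at most $\delta$ by Lemma 3, and the third is at most $\delta$ by (A.7). The last is at most $(\tau/k)^{1/2}\le\delta$ for large $k$.

Now (A.8) gives $w_i(\eta)\le\Phi_i+6\delta\bar W^{1/2}+9\delta^2$. Averaging over $i$ and using (A.9),
$$r_k\le(1-\delta)^{-1}\max_iR_k(f_i,W_i)+6\delta\bar W^{1/2}+9\delta^2 .$$
Since $r_k\le\bar W$ and $\delta$ is arbitrary, the theorem follows. ∎

### 6. Proof of Theorem 5

In this proof subscripts on $x$ denote coordinates. Fix a smooth odd function $\varphi$ with $0\le\varphi'\le2$, $\varphi(t)=t$ for $|t|\le1/2$, and $\varphi(t)=1$ for $t\ge1$. Let $\omega>0$ be small and $\Theta=\{2,4,\dots,2m\}$.

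a) Choose orthonormal coordinates in which $S=\operatorname{diag}(\sigma_\nu^2)$. Put
$$m=\Bigl\lfloor\frac{\omega(\kappa-1)}4\Bigr\rfloor,\qquad A_\nu^2=\frac{2(1-\omega)\sigma_\nu^2\ln m}{(1+\omega)^2},\qquad h_\nu=\frac{2A_\nu}{L-\ell}.$$
For $\theta\in\Theta^N$ define $f_\theta\in\mathcal F(\ell,L)$ by
$$\partial_\nu f_\theta(x)=\ell(x_\nu-h_\nu\theta_\nu)+A_\nu\varphi(x_\nu/h_\nu-\theta_\nu).$$
Then $|\partial_\nu f_\theta-\ell x_\nu|\le(1+\omega)A_\nu$, and
$$|\nabla f_\theta(x)|^2\ge W_\theta(x):=\sum_\nu A_\nu^2\,1\{|x_\nu/h_\nu-\theta_\nu|\ge1\}.$$

Fix all components of $\theta$ except $\theta_\nu$. The $m$ events that the estimate satisfies $|x_\nu/h_\nu-\theta_\nu|<1$ are disjoint. Apply Lemma 4 to their indicators, with $a^2=2(1-\omega)\ln m$ and $t=\omega/2$. The reference function has its $\nu$th derivative replaced by $\ell x_\nu$. The average probability of these events is at most $m^{-\omega^2/4}$, and so
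$$r_k\ge\frac{2(1-\omega)}{(1+\omega)^2}\bigl(1-m^{-\omega^2/4}\bigr)\operatorname{tr}S\,\ln m .$$
Take $\omega$ small, then $\kappa$ large, and apply Theorem 4.

b) Put $m=\lfloor\kappa/8\rfloor$ and $\ell=1/(2m)\ge4/\kappa$. Let $\Psi'=\varphi$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi(t)=1$ for $|t|\le1/4$, and $\chi(t)=0$ for $|t|\ge1/2$. For $\theta\in\Theta$ and $s=\pm1$ set $f_{\theta,s}(x)=A^2F(x/A)$, where
$$F(x)=\frac{x_1^2}2+\frac{\ell(x_2-\theta)^2}2+\Psi(x_2-\theta)-s\omega\chi(x_2-\theta)\varphi(x_1).$$
The last term has Hessian $O(\omega)$. It vanishes outside the strip $|x_2-\theta|\le1/2$, and in this strip the other terms have Hessian at least $I$. Hence $f_{\theta,s}\in\mathcal F(\ell,4)$ for small $\omega$. Its minimum point is $(s\omega A,\theta A)$, where the Hessian is $\operatorname{diag}(1,1+\ell)$. Thus $(BSB)_{11}=S_{11}$.

Next,
$$x_1-s\omega-\partial_1F=s\omega\bigl(\chi(x_2-\theta)\varphi'(x_1)-1\bigr).$$
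The right side vanishes if $|x_1|\le1/2$ and $|x_2-\theta|\le1/4$. Elsewhere its modulus is at most $\omega$, while $|\nabla F|\ge1/8$ for small $\omega$. Therefore $|x_1-s\omega|\le|\partial_1F|+8\omega|\nabla F|$. This inequality is preserved by the scaling, so
$$\Gamma\le S_{11}+(16\omega+64\omega^2)\operatorname{tr}S .$$
Fix $\omega$ so that this is at most $(1+\varepsilon)S_{11}$.

Each $\nabla f_{\theta,s}$ differs from $(x_1,\ell x_2)$ by at most $c_1A$ in the norm $|\cdot|_{S^{-1}}$, where $c_1$ depends only on $S$. Take $c_1^2A^2=\frac12\ln m$. Let $\tau_\theta$ be the fraction of measurements made in the strip $|x_2/A-\theta|\le1/2$. By Lemma 4 with $t=1$, the average over $\theta$ of $E_{\theta,1}\tau_\theta$ is at most $m^{-1/4}$.

The functions $f_{\theta,1}$ and $f_{\theta,-1}$ coincide outside this strip. In the Gaussian problem the Kullback–Leibler divergence between their laws is thus at most $cA^2E_{\theta,1}\tau_\theta$. Its average tends to zero as $m\to\infty$, uniformly in $k$ and the method.

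By Pinsker's inequality, the average total variation distance is at most $1/2$ for large $m$. The first coordinate is then in error by at least $\omega A$ with average probability at least $1/4$. Apply Theorem 4 to the loss $\omega^2A^2\,1\{|x_1-x_1^*|\ge\omega A\}\le W$, for which $r_k\ge\omega^2A^2/4\ge c\ln\kappa$. ∎

### 7. Proof of Theorem 6

Write $g=f'$ and $n=\lfloor k/5\rfloor$. Perform Stage 1 of Section 4 with this $n$. Then make $n$ measurements at $a$, with mean $\bar y=g(a)+e$. By (A.5), $\|\bar y\|_2\le c\kappa^{3/2}\sigma/\sqrt k$ for large $k$.

Let $I=\{x:|x-a|\le2|\bar y|/\ell\}$. If $|e|\le|\bar y|$, then $x^*\in I$; otherwise $|g(a)|\le2|e|$. In both cases $\min_I|g|\le2|e|$. If $\bar y=0$, return $a$.

Otherwise start with the uniform probability distribution on $I$ and perform $M=4\lceil15\ln\kappa\rceil$ rounds. In each round make $\lfloor n/M\rfloor$ measurements at the median of the current distribution. If their mean is positive, multiply the density by $3/2$ on the left of the median and by $1/2$ on the right. If not, do the reverse. The total mass remains one.

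Let $s^2$ be the average of the squares of the $M$ mean noises. Then $Es^2\le2M\sigma^2/n$ for large $k$. The set
$$I_0=\{x\in I:\ |g(x)|\le\min\nolimits_I|g|+4s+L\kappa^{-3}|I|\}$$
is an interval of length at least $\kappa^{-3}|I|$. If the median lies outside $I_0$ and the mean noise has modulus at most $4s$, the mass of $I_0$ is multiplied by $3/2$. In any other round it is multiplied by at least $1/2$. The fraction $\nu$ of these other rounds therefore satisfies $\kappa^{-3}(3/2)^M3^{-\nu M}\le1$, whence
$$\nu\ge\frac{\ln(3/2)-1/20}{\ln3}>\frac5{16}.$$

At most $M/16$ mean noises exceed $4s$ in modulus. Hence more than $M/4$ of the medians lie in $I_0$. One of the medians of ranks $M/4$, $M/2$, $3M/4$ must then belong to $I_0$.

Make $\lfloor n/3\rfloor$ measurements at each of these three points, and return the point whose mean is smallest in modulus. If $e_1,e_2,e_3$ are the corresponding mean noises, then
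$$|g(\hat x_k)|\le2|e|+4s+4\kappa^{-2}|\bar y|+2\max_i|e_i| .$$
The mean square of the right side is at most $c\sigma^2k^{-1}\ln\kappa$. The number of measurements is at most $4n+T\le k$ for large $k$. ∎

## LITERATURE CITED

1. B. T. Polyak, "New method of stochastic approximation type," Autom. Remote Control, 51, No. 7, 937–946 (1990).
2. D. Ruppert, "Efficient estimations from a slowly convergent Robbins–Monro process," Technical Report 781, Cornell University (1988).
3. B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," SIAM J. Control Optim., 30, 838–855 (1992).
4. G. Fort, A. Juditsky, and J. Liang, "Stochastic mirror descent under dependent observations," arXiv:2610.41251 (2026).
5. A. V. Nazin, "Information inequalities in gradient stochastic optimization problem and optimal realizable algorithms," Avtomat. Telemekh., No. 4, 127–138 (1989).
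6. J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," Ann. Statist., 49, 21–48 (2021).
7. Yu. A. Koshevnik and B. Ya. Levit, "On a non-parametric analogue of the information matrix," Theory Probab. Appl., 21, 738–753 (1976).
8. Y. Yu, M. Banerjee, and Y. Ritov, "The root finding problem revisited: beyond the Robbins–Monro procedure," arXiv:2508.17591 (2025).
9. B. F. Qaqish, "A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations," Biometrika, 90, 455–463 (2003).
10. K. Isii, "On sharpness of Tchebycheff-type inequalities," Ann. Inst. Statist. Math., 14, 185–197 (1962).
11. O. N. Granichin and B. T. Polyak, Randomized Algorithms of Estimation and Optimization under Almost Arbitrary Noise [in Russian], Nauka, Moscow (2003).
12. R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," Proc. Conference on Learning Theory (2015).
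13. D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," Proc. Conference on Learning Theory (2019).
14. M. Horstein, "Sequential transmission using noiseless feedback," IEEE Trans. Inform. Theory, 9, 136–143 (1963).
15. R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, "Coping with errors in binary search procedures," J. Comput. System Sci., 20, 396–404 (1980).
16. A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press (1998).
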